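# Computable Inner Products and the Cost of Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

## 1 Synopsis and Outline

A conjugate gradient method returns the point of a Krylov space which is closest to the solution in some inner product. Faber [10] shows that partial least squares (PLS) produces the same iterates as *Orthomin* (see also [18]), and recommends replacing it by either *Orthomin* or Craig's method. Two questions lie behind this advice. The coefficients of such a method involve the unknown error, so which inner products can be used at all? And when one can be used, how little work suffices?

The known answers concern algorithms of a prescribed shape. Ashby, Manteuffel and Saylor [2] list inner products for which the coefficients of the standard recurrences can be evaluated. The Faber–Manteuffel theorem [11,15] says that, unless the minimal polynomial has low degree, a single short recurrence exists only when the adjoint of the matrix is a low degree polynomial in the matrix. Coupled recurrences escape this theorem for shifted unitary matrices [13], and more generally when the adjoint is a rational function of the matrix plus a matrix of low rank [3,4].

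Lower bounds for general algorithms mostly count products with a worst case unknown matrix [5,8]. The closest in spirit to ours is due to Rabin [17], who showed that about $n^2/2$ scalar products with the rows are needed to solve $n$ equations.

This paper addresses both questions without prescribing any recurrence. Throughout, arithmetic is real and exact, and the task is to find the exact $k$-th optimal iterate. The main results are the following.

1. Under two nondegeneracy conditions, any algorithm built from linear operations and inner products must in effect measure every entry of the projected equations, up to quadratic forms whose rank is bounded independently of the dimension (Theorem 1).

2. For any family of matrices and inner products, the largest number of inner products needed is either exactly $k(k+3)/2$ for every $k$, or is $O(k)$. The second case occurs precisely when each matrix and its adjoint satisfy a polynomial relation of bounded degree, up to bounded rank (Theorem 2 and Corollary 2). This class is strictly larger than that of [3,4], and contains the Toeplitz matrices of any fixed bandwidth. A self-adjoint matrix with at least $6k(k+1)$ distinct eigenvalues needs exactly $2k$ inner products (Theorem 3).

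3. Consider an overdetermined least squares problem of full rank with $C=A^TA$. If $A$ has sufficiently many distinct singular values, the iterate which is optimal in the inner product $B$ can be computed with $L$ products by $A$ or $A^T$ if and only if $B=C\pi(C)$ for a polynomial $\pi$ of degree at most $L-2k$ (Theorem 4). Thus PLS gives the unique cheapest optimal iterate. For a generic matrix with $m$ columns, Craig's projection needs at least $m-1$ products (Theorem 5).

Sections 2 and 3 describe the minimization and the class of algorithms. Section 4 gives the algorithm of linear cost. Theorem 1 is proved in Section 5 and applied in Section 6. Section 7 treats least squares, and Section 8 collects the conclusions. The appendices contain one deferred proof and some examples.

## 2 The Optimal Iterate

Let $C$ be a real nonsingular $N\times N$ matrix, let $B$ be symmetric positive definite, and let $k\ge1$. We solve $Cx=c$ starting from zero, so the solution $e=C^{-1}c$ is also the initial error. The *optimal iterate* $x_k$ minimizes $(e-\tilde x)^TB(e-\tilde x)$ over

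$$V_k=\operatorname{span}\{c,Cc,\dots,C^{k-1}c\}=\operatorname{span}\{Ce,\dots,C^ke\}.$$

The choice $B=C^TC$ gives the minimal residual (GMRES) iterate. For least squares one has $C=A^TA$ and $c=A^Tb$. Then $B=C$ gives PLS and *Orthomin*, while $B=I$ gives the projection sought by Craig's method.

Put $g_{ij}=(C^ie)^TB(C^je)$. Then $x_k=\sum_{j=1}^k\xi_jC^je$ for any solution of the projected equations

$$\sum_{j=1}^k g_{ij}\xi_j=g_{i0},\qquad 1\le i\le k. \tag{2.1}$$

Allowing for symmetry, these contain $K=k(k+3)/2$ entries.

Let $\mathcal P$ be the real polynomials of degree at most $k$, and let $\mathcal P_0$ be those which vanish at zero. Write $G_e(u,v)=(u(C)e)^TB\,v(C)e$. Let $\Omega$ be the set of $e$ for which $Ce,\dots,C^ke$ are independent. If $\Omega$ is not empty, its complement is a proper algebraic set.

For $e\in\Omega$ the form $G_e$ is positive definite on $\mathcal P_0$, and $e-x_k=\varphi_e(C)e$. Here $\varphi_e\in1+\mathcal P_0$ is determined by $G_e(u,\varphi_e)=0$ for all $u\in\mathcal P_0$. It is a rational function of $e$.

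Let $\mathcal F_k$ be the space of real symmetric polynomials $f(w,z)=\sum f_{ij}w^iz^j$ of degree at most $k$ in each variable, with $f_{00}=0$. Its dimension is $K$. Define

$$S_f=\sum_{i,j}f_{ij}(C^T)^iBC^j,\qquad (u\cdot v)(w,z)=u(w)v(z)+v(w)u(z).$$

The gradient of $G_e(u,v)$ with respect to $e$ is $S_{u\cdot v}\,e$. Differentiating $G_e(u,\varphi_e)=0$ in a direction $h$ therefore gives

$$G_e(u,D\varphi_e\,h)=-h^TS_{u\cdot\varphi_e}\,e,\qquad u\in\mathcal P_0 . \tag{2.2}$$

We say that $(C,B)$ has a *relation of degree $d$ and rank $\rho$* if $\operatorname{rank}S_f\le\rho$ for some nonzero $f\in\mathcal F_d$. In terms of the adjoint $C^*=B^{-1}C^TB$, this says that $\sum f_{ij}(C^*)^iC^j$ has rank at most $\rho$. When $B=C^TC$, the rank of $S_f$ is that of $f(C^T,C)=\sum f_{ij}(C^T)^iC^j$.

## 3 Algorithms Based on Inner Products

The matrices $C$ and $B$ are fixed and known to the algorithm, and the input is $c$. A *query* is a real polynomial of degree at most two in the entries of $c$, or equivalently of $e$.

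An *algorithm with $T$ queries* chooses $q_1,\dots,q_T$ in turn and learns the value of each at the input. Each choice may depend in any way on the earlier answers. Finally it chooses an affine map, depending in any way on the answers, and outputs the image of $c$.

This covers every method which forms linear combinations, multiplies vectors by fixed matrices, takes inner products, and computes with scalars. Indeed, once the scalars are fixed, each vector of such a method is an affine function of $c$. Transposes, preconditioners, auxiliary vectors, storage and recomputation are all free. Reading an entry of a vector counts as one inner product.

An algorithm *finds* $x_k$ if its output equals $x_k$ on a Borel set of inputs of positive measure. Let $I_k(C,B)$ be the least number of queries with which this can be done. By fixing the random seed, lower bounds on $I_k$ also apply to measurable randomized algorithms which succeed with positive probability on an input having a density. The algorithms behind our upper bounds are correct for every input.

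Querying the entries of (2.1) shows that $I_k\le K$. The fully orthogonalized form of *Orthomin* uses $j+1$ inner products at step $j$, which also gives a total of $K$.

## 4 An Algorithm for Matrices with a Relation

Suppose that $f$ is a relation of degree $d$ and rank $\rho$. Since $S_f$ is symmetric and $C$ is nonsingular, we may write

$$S_f=\sum_{a=1}^\rho\epsilon_a\,C^Ty_ay_a^TC,\qquad \epsilon_a=\pm1 .$$

Put $\eta_{aj}=y_a^TC^jc$. Multiplication by $(C^ie)^T$ on the left and by $C^je$ on the right gives

$$\sum_{\alpha,\beta}f_{\alpha\beta}\,g_{i+\alpha,\,j+\beta}=\sum_{a=1}^\rho\epsilon_a\eta_{ai}\eta_{aj}. \tag{4.1}$$

This is a displacement equation in the spirit of [14]. Algebraic relations between a normal matrix and its adjoint were used for condensed forms in [9].

Order the pairs $(i,j)$ first by $i+j$ and then by $i$. Let $(\alpha_0,\beta_0)$ be the last pair with $f_{\alpha_0\beta_0}\ne0$.

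**Algorithm 1:** *Two passes.*

1. Evaluate $g_{ij}$ for $0\le i<d$, $i+j\le2k$, and evaluate $\eta_{aj}$ for $1\le a\le\rho$, $0\le j\le2k$.
2. Find the remaining $g_{ij}$ with $i+j\le 2k$ in increasing order. If $j<d$, use symmetry. If $i,j\ge d$, solve (4.1) with the indices $(i-\alpha_0,j-\beta_0)$ for $g_{ij}$.
3. Solve (2.1), and form $x_k=\sum_j\xi_jC^{j-1}c$ by Horner's rule.

The order is invariant under translation, so all other terms in the equation of step 2 are already known. Hence

$$I_k(C,B)\le(d+\rho)(2k+1). \tag{4.2}$$

For the minimal residual iterate, $g_{ij}=(C^ic)^T(C^jc)$. The algorithm then uses $3k-1$ products with $C$ and none with $C^T$. It stores $d+\rho+2$ vectors and $O(k^2+\rho k)$ scalars besides the coefficients of $f$. The first pass also determines the optimal residual norm at every step up to $k$.

## 5 Optimality and the Projected Equations

One might hope to find the $k$ unknowns of (2.1) without learning all $K$ entries, by letting each query depend on the earlier answers. The next theorem limits this possibility. Gradients and Hessians are taken with respect to $e$.

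**Theorem 1.** *Suppose an algorithm finds $x_k$ with $T$ queries, and that*

(i) *$D\varphi_e$ has rank $k$ for some $e\in\Omega$;*

(ii) *$\operatorname{rank}u(C)>2(T+k)$ for every nonzero $u\in\mathcal P_0$.*

*Then there is an input with the following property. If $\mathcal Q$ is the span of the Hessians of the $T$ queries made on that input, there is a linear map $\Lambda:\mathcal F_k\to\mathcal Q$ such that*

$$\operatorname{rank}(S_f-\Lambda f)\le2(k+1)(T+k)\qquad\text{for all } f\in\mathcal F_k .$$

We prepare the proof with four lemmas, in which $\Omega$ is assumed nonempty and (i) is not needed. We use repeatedly that an analytic function on a connected analytic manifold is zero if it vanishes on a set of positive measure. A manifold of dimension zero carries counting measure.

Given queries $q_1,\dots,q_T$, put

$$H_t(e)=\{h:\ h^T\nabla q_i(e)=0\text{ for } i\le t\},\qquad W_t(e)=D\varphi_e\,H_t(e)\subseteq\mathcal P_0 .$$

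**Lemma 1.** *There are connected analytic submanifolds $Z_{-1}=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_T$ of $\Omega$, with $Z_0$ open, and a point $e_*\in Z_T$, such that the queries made on $e_*$ satisfy the following for $0\le t\le T$.*

(a) *The first $t$ answers are constant on $Z_t$, and the tangent space of $Z_t$ at $e$ is $H_t(e)$.*

(b) *The dimensions of $H_t(e)$ and $W_t(e)$ are constant on a neighborhood of $e_*$ in $Z_{t-1}$. Moreover $\dim W_0(e_*)$ is the largest rank of $D\varphi$.*

(c) *The output equals $x_k$ throughout $Z_T$.*

*Proof.* Let $E$ be a Borel set of positive measure on which the algorithm is correct. We arrange that $E$ has positive measure in every $Z_t$. The derivative $D\varphi$ has its largest rank on an open set of full measure. Take for $Z_0$ a ball in this set which meets $E$ in positive measure.

Suppose $Z_{t-1}$ has been chosen. The algorithm makes the same query $q_t$ at all its points. The restrictions of $q_t$ and of $(q_t,\varphi)$ to $Z_{t-1}$ both have their largest ranks on an open subset $Z'$ of full measure. The first rank determines $\dim H_t(e)$, and the difference of the two ranks is $\dim W_t(e)$. So these dimensions are constant on $Z'$.

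If $q_t$ is constant on $Z_{t-1}$, let $Z_t$ be a component of $Z'$ which meets $E$ in positive measure. Otherwise $q_t$ can be used as a local coordinate on $Z'$. By Fubini's theorem, a component of one of its level sets in $Z'$ meets $E$ in positive measure, and we call this $Z_t$. In both cases (a) holds.

Any $e_*\in Z_T$ lies in all the sets $Z'$, which gives (b). On $Z_T$ the output is a single affine map. It agrees with the analytic map $x_k$ on a set of positive measure, and (c) follows. ∎

The next lemma is a version for manifolds of a familiar argument on locally dependent operators [1,6].

**Lemma 2.** *Let $F\subseteq\mathbb R^N$ be a submanifold of codimension $\kappa$, and let $\mathcal L$ be a linear space of affine maps $\mathbb R^N\to\mathbb R^N$. Suppose that $\mathcal L(e)=\{\psi(e):\psi\in\mathcal L\}$ has the same dimension $r$ at all $e\in F$. If $\psi\in\mathcal L$ vanishes at a point of $F$, then its linear part $\psi'$ has rank at most $r+\kappa$.*

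*Proof.* Let $\psi(e)=0$, and choose $\psi_1,\dots,\psi_r\in\mathcal L$ with independent values at $e$. Let $e(s)$ be a curve in $F$ through $e$ with velocity $h$. For $s\neq0$ the $r+1$ vectors

$$\psi_1(e(s)),\ \dots,\ \psi_r(e(s)),\ \psi(e(s))/s$$

are dependent. So are their limits, and hence $\psi'h\in\mathcal L(e)$. Thus $\psi'$ maps a subspace of codimension $\kappa$ into one of dimension $r$. ∎

**Lemma 3.** *Let $0\le t\le T$, and let $e\in Z_{t-1}$ be sufficiently near $e_*$. Let $U_t(e)$ be the $G_e$-orthogonal complement of $W_t(e)$ in $\mathcal P_0$. There is a linear map $u\mapsto Q_u$ from $U_t(e)$ into the span of the Hessians of $q_1,\dots,q_t$ such that*

$$\operatorname{rank}(S_{u\cdot\varphi_e}-Q_u)\le2(t+k).$$

*Proof.* For $u\in U_t(e)$, equation (2.2) shows that $S_{u\cdot\varphi_e}e$ is orthogonal to $H_t(e)$. Therefore

$$S_{u\cdot\varphi_e}\,e=\sum_{i\le t}\lambda_i(u)\nabla q_i(e),$$

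and the $\lambda_i$ may be chosen linear in $u$. Let $Q_u$ be the Hessian of $\sum\lambda_i(u)q_i$.

By Lemma 1, $\varphi$ has constant rank on $Z_{t-1}$ near $e_*$. So the points $e'\in Z_{t-1}$ near $e$ with $\varphi_{e'}=\varphi_e$ form a submanifold $F$, of codimension at most $t+k$ in $\mathbb R^N$.

Let $\mathcal L$ be spanned by $\nabla q_1,\dots,\nabla q_t$ and by the linear maps $S_{v\cdot\varphi_e}$ with $v\in\mathcal P_0$. For $e'\in F$, equation (2.2) gives

$$\mathcal L(e')^\perp=H_t(e')\cap\ker D\varphi_{e'} .$$

By Lemma 1(b), $\dim\mathcal L(e')$ is therefore constant on $F$, and it is at most $t+k$. Now apply Lemma 2 to $S_{u\cdot\varphi_e}-\sum\lambda_i(u)\nabla q_i$, which vanishes at $e$. ∎

**Lemma 4.** *If* (ii) *holds, then $\varphi$ is constant on $Z_T$, and so $W_T(e_*)=0$.*

*Proof.* By Lemma 1(c), there are a fixed matrix $M$ and a fixed vector $y$ with $\varphi_e(C)e=Me+y$ on $Z_T$. Differentiation along $h\in H_T(e)$ gives

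$$(M-\varphi_e(C))h=(D\varphi_e\,h)(C)\,e\in\operatorname{span}\{Ce,\dots,C^ke\}.$$

Hence $\operatorname{rank}(M-\varphi_e(C))\le T+k$. For $e,e'\in Z_T$ the polynomial $u=\varphi_e-\varphi_{e'}$ lies in $\mathcal P_0$ and satisfies $\operatorname{rank}u(C)\le2(T+k)$. By (ii) it is zero. ∎

*Proof of Theorem 1.* Write $\varphi_*=\varphi_{e_*}$ and $W_t=W_t(e_*)$. By (i) and Lemma 4, these spaces decrease from $W_0=\mathcal P_0$ to $W_T=0$. The dimension falls by at most one at each step. For $1\le j\le k$, let $t_j$ be the step at which it falls from $j$ to $j-1$. Choose a $G_{e_*}$-orthonormal basis $v_1,\dots,v_k$ of $\mathcal P_0$ such that

$$W_{t_j-1}=\operatorname{span}\{v_1,\dots,v_j\},\qquad U_{t_j}(e_*)=\operatorname{span}\{v_j,\dots,v_k\}.$$

The point of the argument is that $q_{t_j}$ is chosen before its answer is known. We may therefore move within $Z_{t_j-1}$, changing that answer, and keep the same first $t_j$ queries.

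Since $v_j\in W_{t_j-1}$, there is a curve $e_j(s)$ in $Z_{t_j-1}$ with $e_j(0)=e_*$ and

$$\varphi_{e_j(s)}=\varphi_*+sv_j+O(s^2).$$

The dimensions in Lemma 1(b) are constant along this curve for small $s$. Hence $H_{t_j}$, $W_{t_j}$ and $U_{t_j}$ vary continuously along it. So $U_{t_j}(e_j(s))$ has a basis $u_{ij}(s)$, $j\le i\le k$, with $u_{ij}(s)\to v_i$ as $s\to0$. Consider the $K$ polynomials

$$v_i\cdot\varphi_*\quad(1\le i\le k),\qquad u_{ij}(s)\cdot\frac{\varphi_{e_j(s)}-\varphi_*}{s}\quad(1\le j\le i\le k). \tag{5.1}$$

They lie in $\mathcal F_k$ and tend to $v_i\cdot\varphi_*$ and $v_i\cdot v_j$. These limits are independent, because $\varphi_*,v_1,\dots,v_k$ is a basis of $\mathcal P$. Fix $s\neq0$ so small that (5.1) is a basis of $\mathcal F_k$ and Lemma 3 applies at each $e_j(s)$.

Expanding in this basis and collecting terms, we can write each $f\in\mathcal F_k$ as

$$f=u_0\cdot\varphi_*+\sum_{j=1}^k u_j\cdot\varphi_{e_j(s)} ,$$

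where $u_0\in\mathcal P_0=U_T(e_*)$ and $u_j\in U_{t_j}(e_j(s))$ depend linearly on $f$. Apply Lemma 3 to each of the $k+1$ terms, and let $\Lambda f$ be the sum of the resulting matrices. Each term contributes at most $2(T+k)$ to the rank of $S_f-\Lambda f$. ∎

In practice only certain queries are available, such as those which can be formed without inverting $C$. Theorem 1 shows that the usual sufficient condition for computability is also necessary, up to low rank.

**Corollary 1.** *Call a query available if its Hessian lies in a given linear space of matrices. If $x_k$ can be found with $T$ available queries and* (i), (ii) *hold, then each entry of* (2.1) *is an available query plus a quadratic form of rank at most $R=2(k+1)(T+k)$. Conversely, if the entries have this form for some $R$, then $K(R+1)$ available queries suffice.*

*Proof.* The Hessian of $g_{ij}$ is $S_f$ with $f=w^iz^j+w^jz^i$, so the first statement follows from Theorem 1. For the second, linear queries are always available, and $R$ of them determine the value of a form of rank $R$. ∎

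## 6 The Number of Inner Products

We first show that the hypotheses of Theorem 1 can fail only through a relation.

**Lemma 5.** *Suppose an algorithm finds $x_k$ with $T$ queries. If* (i) *or* (ii) *fails, there are nonzero $u\in\mathcal P_0$ and $v\in\mathcal P$ with $\operatorname{rank}S_{u\cdot v}\le2(T+k)$.*

*Proof.* If (ii) fails for $u$, take $v=u$, since $S_{u\cdot u}=2u(C)^TBu(C)$.

If (ii) holds, then $\Omega$ contains any vector whose minimal polynomial is that of $C$, so $\Omega$ is not empty. If now (i) fails, there is a nonzero $u\in U_0(e_*)$. Lemma 3 with $t=0$ gives $\operatorname{rank}S_{u\cdot\varphi_*}\le2k$. ∎

**Theorem 2.** *If $(C,B)$ has no relation of degree $k$ and rank $k(k+1)(k+5)$, then*

$$I_k(C,B)=\frac{k(k+3)}2 .$$

*Proof.* Suppose that $T<K$ queries suffice. Then

$$2(k+1)(T+k)<2(k+1)(K+k)=k(k+1)(k+5).$$

By Lemma 5, both hypotheses of Theorem 1 hold. Since $\dim\mathcal Q\le T<\dim\mathcal F_k$, there is a nonzero $f$ with $\Lambda f=0$. This $f$ is a relation of the excluded kind. ∎

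Appendix B shows that, for the minimal residual iterate, the hypothesis holds for almost every matrix of order $N\ge k(k^2+7k+8)$.

**Corollary 2.** *Take any nonempty family of pairs $(C,B)$, of any orders, and let $J_k$ be the largest value of $I_k$ in the family. Either $J_k=k(k+3)/2$ for every $k$, or $J_k=O(k)$. The second case holds if and only if there are $d$ and $\rho$ such that every member has a relation of degree $d$ and rank $\rho$.*

*Proof.* If $J_d<d(d+3)/2$ for a single $d$, then Theorem 2 gives every member a relation of degree $d$ and rank $d(d+1)(d+5)$. If every member has a relation of degree $d$ and rank $\rho$, then $J_k=O(k)$ by (4.2). Finally, $J_k=O(k)$ implies $J_k<k(k+3)/2$ for large $k$. ∎

**Theorem 3.** *If $BC$ is symmetric and $C$ has at least $6k(k+1)$ distinct eigenvalues, then $I_k(C,B)=2k$.*

*Proof.* Here $g_{ij}$ depends only on $i+j$, so $2k$ queries determine (2.1).

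For the lower bound, put $\tilde f(z)=f(z,z)$, so that $S_f=B\tilde f(C)$. A nonzero $\tilde f$ has at most $2k-1$ nonzero roots. Hence

$$\operatorname{rank}S_f\ge6k^2+4k+1\qquad\text{whenever }\tilde f\ne0 . \tag{6.1}$$

Suppose that $T=2k-1$ queries suffice. Then $2(k+1)(T+k)=6k^2+4k-2$. For $f=u\cdot v$ we have $\tilde f=2uv$, so Lemma 5 and (6.1) show that Theorem 1 applies.

The map $f\mapsto\tilde f$ has rank $2k$, while $\Lambda$ has rank at most $2k-1$. So some $f$ has $\Lambda f=0$ and $\tilde f\neq0$. This contradicts (6.1). ∎

## 7 Computable Inner Products for Least Squares

For least squares, equation (2.2) yields a classification with no low rank remainder. Let $A$ be $n\times m$ of rank $m<n$, with $\nu$ distinct singular values, and let $C=A^TA$. The input is $b=Ae+r$, where $e=A^+b$ is the least squares solution and $A^Tr=0$. The matrix $B$ is any symmetric positive definite $m\times m$ matrix, fixed independently of $b$.

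We now count products with $A$ or $A^T$, and consider two kinds of algorithms.

A *Krylov algorithm* starts with the single vector $b$. It may form products, linear combinations, and any number of Euclidean inner products. Its scalars and decisions are arbitrary functions of these inner products, and the functions may depend on $A$ and $B$.

A *black box algorithm* may multiply any vectors it likes and carry out any measurable randomized computation. It knows $A$ and $B$, but must work in unknown orthonormal coordinates. Precisely, let $U$ and $V$ be uniformly distributed orthogonal matrices and let $b$ be standard Gaussian, all independent. The algorithm receives $Ub$, multiplies by $UAV^T$ or its transpose, and succeeds if it outputs $Vx_k$.

**Theorem 4.** *Let $L\ge1$ and $l=\max(L,k)$.*

(a) *If $\nu>l$, some Krylov algorithm with $L$ products finds $x_k$ if and only if*

$$B=C\pi(C)\quad\text{for a polynomial }\pi\text{ with }\deg\pi\le L-2k. \tag{7.1}$$

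(b) *If $\nu\ge(2L+1)(l+1)$, some black box algorithm with $L$ products succeeds with positive probability if and only if* (7.1) *holds.*

*When* (7.1) *holds, $L$ products suffice for every $b$.*

Two more lemmas are needed. Let $b_0=b$, $b_1=A^Tb_0$, $b_2=Ab_1$, and so on, and put $\mu_j=\|b_j\|^2$. Then

$$\mu_0=e^TCe+\|r\|^2,\qquad \mu_j=e^TC^{j+1}e\quad(j\ge1).$$

Write $\mu=(\mu_0,\dots,\mu_L)$.

**Lemma 6.** *Let $\Psi$ be a rational map and $\Phi$ a polynomial map on the same Euclidean space. Suppose that on a Borel set $E$ of positive measure the value of $\Phi$ determines that of $\Psi$. Then $\ker D\Phi\subseteq\ker D\Psi$ almost everywhere on $E$.*

*Proof.* Outside a null set, the space is covered by countably many analytic coordinate boxes in which $\Psi$ is analytic and the level sets of $\Phi$ are parallel slices. By Fubini's theorem, almost every point of $E$ lies on a slice which meets $E$ in positive measure. On such a slice $\Psi$ is constant. ∎

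**Lemma 7.** *Let $\nu>l$. Suppose that for all $b$ in a set of positive measure,*

$$D\mu(b)\,\delta b=0\quad\text{implies}\quad D\varphi_e\,A^+\delta b=0. \tag{7.2}$$

*Then* (7.1) *holds.*

*Proof.* Since $n>m$, we may assume $r\neq0$. Let $h$ be orthogonal to $C^2e,\dots,C^{L+1}e$. The direction $\delta b=Ah+\tau r$ leaves $\mu_1,\dots,\mu_L$ stationary, and a suitable $\tau$ makes $\mu_0$ stationary too. Thus $D\varphi_e\,h=0$, and (2.2) gives

$$S_{u\cdot\varphi_e}\,e\in\operatorname{span}\{C^2e,\dots,C^{L+1}e\},\qquad u\in\mathcal P_0. \tag{7.3}$$

The maximal minors of these $L+1$ vectors are rational in $e$. They vanish on a set of positive measure, and hence identically. So (7.3) holds whenever $e$ has nonzero components in at least $l$ eigenspaces of $C$.

We first show that $B$ commutes with $C$. Let $y$ and $y'$ be eigenvectors of $C$ with different eigenvalues $\lambda$ and $\lambda'$. Let $X$ be the sum of the $\nu-1\ge l$ eigenspaces other than that of $\lambda$. By (7.3) and continuity, $y^TS_{u\cdot\varphi_e}e=0$ for all $e\in X\cap\Omega$.

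Take for $e$ a sum of $k$ eigenvectors in $X$ with distinct eigenvalues, one of them being $y'$. The roots of $\varphi_e$ are exactly these $k$ eigenvalues, so $\varphi_e(C)e=0$ and $\varphi_e(\lambda)\ne0$. Choose $u\in\mathcal P_0$ with $u(C)e=y'$. Then

$$0=y^TS_{u\cdot\varphi_e}\,e=\varphi_e(\lambda)\,y^TBy' .$$

Thus $B$ preserves each eigenspace of $C$.

Now work in an orthonormal basis in which both matrices are diagonal. Applying (7.3) to a vector $e$ with no zero coordinate, we obtain

$$B\,u(C)\varphi_e(C)\in\mathcal W:=\operatorname{span}\{C^2,\dots,C^{L+1}\}.$$

By continuity this holds for all $e\in\Omega$. Fix $k+1$ eigenvectors with distinct eigenvalues, and let $e$ run over the sums of $k$ of them. The polynomials $\varphi_e$ are then nonzero multiples of the Lagrange basis of $\mathcal P$. It follows that $BC^s\in\mathcal W$ for $1\le s\le2k$.

The case $s=1$ gives $B=C\pi(C)$, where $\pi$ has some degree $d\le L-1$. If $d>L-2k$, we may take $s=L-d+1$. Then $z^{s-1}\pi(z)$ has degree exactly $L$, yet it agrees at all $\nu>L$ eigenvalues with a polynomial of lower degree. This is impossible. ∎

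*Proof of Theorem 4.* Suppose (7.1) holds. Each entry $g_{ij}=e^TC^{i+j+1}\pi(C)e$ of (2.1) is then a fixed combination of $\mu_1,\dots,\mu_L$. The vectors $b_1,b_3,\dots,b_{2k-1}$ span $V_k$. So $x_k$ is obtained from $b_1,\dots,b_L$, in any orthonormal coordinates.

Conversely, every vector of a Krylov algorithm with $L$ products is a combination of those among $b_0,\dots,b_L$ of one parity. For $i,j$ of equal parity, $b_i^Tb_j=\mu_{(i+j)/2}$. By induction, all coefficients in the algorithm are determined by $\mu$.

For almost every $b$ the vectors $Ce,\dots,C^le$ are independent, so the coefficients of a correct output determine $\varphi_e$. Lemma 6 gives (7.2), and Lemma 7 proves (a). For (b), condition (7.2) is derived in Appendix A, and Lemma 7 applies again. ∎

**Corollary 3.** *If $\nu>2k$, a Krylov algorithm needs at least $2k$ products to find $x_k$, whatever $B$ may be. This number suffices only when $B$ is a multiple of $C$, so that $x_k$ is the PLS iterate. If $\nu\ge6k(k+1)$, the PLS iterate also needs $2k$ inner products.* Orthomin *attains both bounds.*

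*Proof.* The statements about products follow from Theorem 4(a). For inner products, fix the component $r$ of $b$ by Fubini's theorem and apply Theorem 3. *Orthomin* [10, Algorithm 3] reaches $x_k$ with two products and two inner products per step. ∎

The choice $B=C^2$ in (7.1) gives the iterate of LSMR [12]. Craig's choice $B=I$ is excluded, since $C\pi(C)=I$ forces $\deg\pi\ge\nu-1$.

Section 4 of [10] credits Craig's method with finding the Euclidean projection of the least squares solution. This is true when $r=0$, and it is known that the usual recursion requires a consistent system [16]. The next theorem shows that in general any substitute is within one product of the cost of reading all $m$ columns of $A$.

**Theorem 5.** *Let $n>m$, let $b\ne0$ be fixed, and let $A$ be a random matrix with a density. A measurable randomized algorithm which sees $A$ only through at most $m-2$ products with $A$ or $A^T$ outputs the Euclidean projection $x_k$ of $A^+b$ on $V_k$ with probability zero.*

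*Proof.* By absolute continuity we may take $A$ standard Gaussian, and we may fix the random seed. Let $Z$ and $Y$ be the spans of the vectors multiplied so far by $A$ and by $A^T$ respectively. Let $P_Z$ and $P_Y$ project on their orthogonal complements.

Each answer reveals linear functions of $A$ chosen from the earlier answers. By induction, as in the hidden random matrix arguments of [5,8], the conditional law of $A$ is a nondegenerate Gaussian on an affine space with directions $P_YXP_Z$, where $X$ is arbitrary.

During the first $m$ products, $A^T$ almost surely remains injective on $Y$. Indeed, for a new vector $y\notin Y$, the answer $A^Ty$ has a density on an affine space of dimension $m-\dim Z>\dim Y$. So it almost surely lies outside $A^TY$.

Append the product $A^Tb$ to the algorithm. If the output is correct, the answers now determine

$$\|r\|^2=\|b\|^2-(A^Tb)^Tx_k ,$$

because $A^Tb\in V_k$. Almost surely on this event, the rational function $A\mapsto\|r\|^2$ takes one value on a set of positive measure in the remaining affine space. It is therefore constant there. Its derivative in the direction $\delta A$ is $-2r^T\delta A\,e$. Hence $r^TP_YXP_Ze=0$ for all $X$, which means that $r\in Y$ or $e\in Z$.

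As a last product, multiply $A^T$ by the component of $b$ orthogonal to $AZ$. If $e\in Z$, this component is $r$. In either case $r\in Y$ after at most $m$ products. But $A^Tr=0$, and $r\neq0$ almost surely. By the injectivity above, success has probability zero. ∎

## 8 Summary

For an overdetermined system with enough distinct singular values, the inner products computable with $L$ products are exactly those in (7.1). The inner product of PLS is the cheapest, and *Orthomin* reaches its iterate with the least possible numbers of products and of inner products. This confirms one of the two recommendations of [10]. The other, Craig's projection, cannot be obtained cheaply for a generic inconsistent system.

For a general matrix, saving even one of the $k(k+3)/2$ inner products at a single $k$ forces a relation between the matrix and its adjoint. That relation makes the number of inner products linear for every later iterate.

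These results concern exact iterates in exact arithmetic. Algorithm 1 uses the monomial basis, and we make no claim for its numerical stability. We also do not claim that the cubic rank bound in Theorem 2 or the constant in (4.2) is best possible.

## Appendix A - Black box algorithms

We derive (7.2) under the hypotheses of Theorem 4(b). The idea of simulating an adaptive algorithm from block Krylov data is taken from Chewi, de Dios Pont, Li, Lu and Narayanan [7]; see also [8].

Let

$$M=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$$

act on $\mathbb R^n\oplus\mathbb R^m$. Put $\gamma_0=b$. Take further independent standard Gaussian vectors $\gamma_1,\dots,\gamma_L$ in the first summand and $\gamma_{L+1},\dots,\gamma_{2L}$ in the second. Let $\Phi$ be the list of numbers $\gamma_i^TM^s\gamma_j$ with $0\le s\le2L$.

The vectors

$$M^s\gamma_j,\qquad 0\le s\le2l,\quad0\le j\le2L, \tag{A.1}$$

are almost surely independent. To prove this it is enough to give one example. Assign to each $j$ its own set of $l+1$ distinct singular values $\sigma$, and let $\gamma_j$ be a sum of corresponding singular vectors. Then $\gamma_j$ has components for $2l+2$ distinct eigenvalues $\pm\sigma$ of $M$, and different $j$ use different eigenvalues.

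We generate $O=U\oplus V$ only as it is needed. At each stage $O$ is known on a subspace of each summand. Conditionally, it is a uniformly distributed isometry from the orthogonal complement of that subspace onto the complement of its image. We extend it by two rules.

1. To evaluate $O^T$ on a new orthogonal unit vector, project an unused $\gamma_j$ on the appropriate complement and normalize.
2. To evaluate $O$ on a new orthogonal unit vector, draw a uniform unit vector in the complement of the known image, using a separate random source $\omega$.

The input $Ob$ and every product $OMO^Ty$ can be formed in this way, with the correct joint distribution. Include the seed of the algorithm in $\omega$.

By induction on the number of products, the known subspaces have orthonormal bases made of combinations of the $M^s\gamma_j$ with $s\le L$. The coefficients of these combinations depend only on $\Phi$ and $\omega$. So do the images of the basis vectors under $O$, and hence so does everything seen by the algorithm.

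Let $\hat x$ be the output. The known subspace of $\mathbb R^m$ has dimension at most $L\le m-2$. If $\hat x$ is outside its image, then $V^T\hat x$ has no atoms given $\omega$ and the $\gamma_j$, and success has probability zero.

Otherwise $V^T\hat x$ is a combination of the vectors (A.1) with coefficients determined by $\Phi$ and $\omega$. When it equals $x_k$, the independence of (A.1) shows that these coefficients determine $\varphi_e$. Fix a value of $\omega$ for which this happens with positive probability. Then $\Phi$ determines $\varphi_e$ on a set of $(\gamma_0,\dots,\gamma_{2L})$ of positive measure. By Lemma 6, at almost every point of this set, a direction which leaves $\Phi$ stationary also leaves $\varphi_e$ stationary.

Finally, suppose that $\delta\gamma_0=\delta b$ leaves $\mu$ stationary. This takes care of the entries of $\Phi$ with $i=j=0$. Choose $\delta\gamma_1,\delta\gamma_2,\dots$ in turn so that

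$$\delta\gamma_i^TM^s\gamma_j=-\gamma_i^TM^s\delta\gamma_j\quad(j<i),\qquad\delta\gamma_i^TM^s\gamma_i=0,\qquad 0\le s\le 2L .$$

If $M^s\gamma_j$ and $\gamma_i$ lie in different summands, the equation reads $0=0$. The other equations prescribe the inner products of $\delta\gamma_i$ with independent vectors of its own summand, and so can be solved. The resulting direction leaves $\Phi$ stationary, which proves (7.2). ∎

## Appendix B - Matrices with and without a relation

Throughout this appendix $B=C^TC$.

*Almost all matrices.* Let $N\ge k(k^2+7k+8)=k(k+1)(k+5)+2K$. Take $C$ block diagonal with $\lfloor N/2\rfloor$ real normal $2\times2$ blocks having eigenvalues $\lambda_i,\bar\lambda_i$, and with one nonzero scalar block if $N$ is odd. On the $i$-th block, $f(C^T,C)$ equals $f(\bar\lambda_i,\lambda_i)I$.

The functions $f(\bar\lambda,\lambda)$ with $f\in\mathcal F_k$ form a $K$-dimensional space of real polynomials on the plane. For generic $\lambda_i$, no nonzero $f$, even with complex coefficients, vanishes at $K$ of these points. Therefore

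$$\operatorname{rank}f(C^T,C)\ge N-2K+1>k(k+1)(k+5).$$

The matrices for which some nonzero complex $f$ gives rank at most $k(k+1)(k+5)$ form an algebraic set, because $f$ ranges over a projective space. The example shows that this set is proper. So $I_k=k(k+3)/2$ for almost every $C$ of order $N$.

*Banded Toeplitz matrices.* Let $C$ be a nonsingular Toeplitz matrix with symbol $a(\zeta)=\sum_{|j|\le\beta}a_j\zeta^j$, where $\beta\ge1$, and put $d=4\beta$. For $f\in\mathcal F_d$, the Laurent polynomial $f(a(1/\zeta),a(\zeta))$ is unchanged by $\zeta\mapsto1/\zeta$ and has degree at most $2d\beta$.

Such polynomials form a space of dimension $8\beta^2+1$, whereas $\dim\mathcal F_d=8\beta^2+6\beta$. So some nonzero $f$ gives the zero polynomial. For this $f$, the matrix $f(C^T,C)$ vanishes outside its first and last $2d\beta$ rows. We obtain a relation of degree $4\beta$ and rank $16\beta^2$. Algorithm 1 therefore finds the $k$-th minimal residual iterate with $O(\beta^2k)$ inner products and $O(\beta^2)$ stored vectors, for every $N$.

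*Comparison with coupled recurrences.* Suppose $C^Tq(C)-p(C)$ has bounded rank for real polynomials $p$ and $q\ne0$ of bounded degree, as in [3,4]. Put $h(w,z)=wq(z)-p(z)$. Multiplying $h$ by a monomial does not increase the rank of $h(C^T,C)$. Hence $wz\,h(w,z)h(z,w)$ is a relation of bounded degree and rank.

The converse fails. Let $C$ be real and normal, with distinct nonzero eigenvalues on a noncircular ellipse symmetric about the real axis. The ellipse has an equation $\theta(\bar\lambda,\lambda)=0$, where $\theta(w,z)$ is an irreducible symmetric quadratic of degree two in $w$. Thus $wz\,\theta$ is a relation of rank zero. But $\theta$ cannot divide $wq(z)-p(z)$. By Bézout's theorem,

$$\operatorname{rank}\bigl(C^Tq(C)-p(C)\bigr)\ge N-2\max(\deg p,\ 1+\deg q).$$
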